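\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\h}{\mathbf h}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short convergence proof for a non-smooth\\ bundle trust-region method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Apkarian, Noll and Ravanbod for their bundle trust-region method. If a locally Lipschitz function on $\mathbb R^n$ is minimized using a strict model, then every accumulation point of the serious iterates is Clarke critical. The inner loops are finite if all cuts are kept. They are also finite under Kiwiel's aggregation rule, provided, as in the original result, that the quadratic term is positive definite and the method falls back on the solution of the tangent program. One local estimate serves both loops, and no limits of subgradients are taken.

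\vspace{.2cm}
\noindent{\bf Keywords:} Non-smooth optimization $\cdot$ trust-region method $\cdot$ cutting plane $\cdot$ aggregation $\cdot$ global convergence
\end{abstract}

\section{Introduction}
A bundle trust-region method has two ways of reacting to a failed trial step: it can improve its model by a cutting plane, and it can shrink the trust region. A convergence proof must control both mechanisms, and must allow old planes to be discarded. Apkarian, Noll and Ravanbod introduced such a method in \cite{ANR16}. In \cite{ANR18} they added a quadratic term, justified Kiwiel's aggregation rule \cite{kiwiel} in response to a question of Ruszczy\'nski \cite{rus}, and applied the method to $H_\infty$-control. Their main result, \cite[Theorem 1]{ANR18} together with \cite[Lemma 4]{ANR18} for the inner loop, is the subject of this note.

The original argument obtains criticality from limits of aggregate subgradients. For the inner loop it uses an angle estimate for normal cones, followed by separate proofs for vanishing and for frozen radii. For the outer loop it refers to \cite{ANR16}, where subsequences are sorted according to whether the trust-region constraint is active, whether the radii tend to zero, and whether they were reduced during the inner loop. Noll \cite{noll19} later extended the theory to cutting plane oracles, and showed that positive definiteness of the quadratic term cannot be dropped under aggregation.

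We need neither the subgradient limits nor these cases. Near a non-critical point there is a single point $\w$ at which every working model predicts a fixed decrease. Comparison with $\w$ bounds the predicted progress and the radius from below. An infinite inner loop is then excluded by one inequality between trial steps, and a non-critical accumulation point by one monotone quantity, the objective plus a multiple of a truncated distance.

The ingredients have well-known antecedents. Bounding the predicted progress and the radius away from stationarity is the classical plan of trust-region theory \cite{CGT}, used for non-smooth problems in \cite{yuan,DLT}. Among recent analyses, \cite{CDM} resets the radius after successful steps, while \cite{manns} avoids the reset under quantitative hypotheses on the model error and a criticality measure. Neither feature is available here. Our monotone quantity condenses the familiar argument that iterates are trapped when descent dominates step length, see e.g.\ \cite{AMA,CGT}. In the inner loop, the compactness argument is Kelley's \cite{kelley}, and the growth estimate (\ref{growth}) is standard for bundle methods \cite{kiwiel,CL}. That estimate and the comparison (\ref{ratios}) of the two test quotients also occur in \cite{ANR18}. Our contribution is to reduce the whole proof to these few steps.

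Section \ref{presentation} recalls the algorithm, and section \ref{convergence} contains the complete proof. Section \ref{complements}, on which the proof does not depend, discusses the hypotheses and the grid certificate of \cite{ANR18}.

\section{Non-smooth trust-region method}
Let $f:\mathbb R^n\to\mathbb R$ be the locally Lipschitz function to be minimized. A point $\x$ is {\em critical} if $0\in\partial f(\x)$, where $\partial f$ is the Clarke subdifferential. The trust-region norm $\|\cdot\|$ is arbitrary, with closed balls $B(\x,R)$. We write $|\cdot|$ for the Euclidean norm, and $|\h|_Q^2=\h^\top Q\h$.

\subsection{Presentation of the algorithm}
\label{presentation}
The method uses the model concept of \cite{NPR}. Below, $\partial_1$ is the subdifferential in the first variable.

\begin{definition}
A {\em strict model} of $f$ is a function $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that:
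\begin{itemize}
\item[$(M_1)$] for each $\x$, the function $\phi(\cdot,\x)$ is convex, with $\phi(\x,\x)=f(\x)$ and $\partial_1\phi(\x,\x)\subset\partial f(\x)$;
\item[$(\widehat M_2)$] whenever $\x_i,\y_i\to\x$, one has $f(\y_i)-\phi(\y_i,\x_i)\le\epsilon_i\|\y_i-\x_i\|$ for some $\epsilon_i\to0^+$;
\item[$(M_3)$] $\phi$ is jointly upper semi-continuous.
\end{itemize}
\end{definition}

We fix a strict model $\phi$ throughout.

\begin{definition}
A {\em working model} at $\x$ is a finite convex function $\phi_k(\cdot,\x)\le\phi(\cdot,\x)$. Given a symmetric matrix $Q\succeq0$, we put $\Phi_k(\cdot,\x)=\phi_k(\cdot,\x)+\frac12|\cdot-\x|_Q^2$. A {\em cutting plane} at $\z^k$ is a function $m_k(\cdot,\x)=\phi(\z^k,\x)+g_k^\top(\cdot-\z^k)$ with $g_k\in\partial_1\phi(\z^k,\x)$.
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm 1.} Parameters: $0<\gamma<\widetilde\gamma<1$, $\gamma<\Gamma\le1$, $0<\theta<1$, $M\ge1$, $q>0$.
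\begin{enumerate}
\setlength{\itemsep}{1pt}
\item Choose $\x^1$ and $R_1^\sharp>0$, and set $j=1$.
\item Stop if $\x^j$ is critical.
\item Start the $j$th inner loop with $\x=\x^j$, $k=1$, $R_1=R_j^\sharp$, a working model $\phi_1(\cdot,\x)$, and a matrix $Q=Q_j$ with $0\preceq Q\preceq qI$.
\item Let $\y^k$ minimize $\Phi_k(\cdot,\x)$ over $B(\x,R_k)$ (the {\em tangent program}). Choose a trial step $\z^k$ with $\|\z^k-\x\|\le M\|\y^k-\x\|$ and
\[
\delta_k:=f(\x)-\Phi_k(\z^k,\x)\ \ge\ \theta\big(f(\x)-\Phi_k(\y^k,\x)\big).
\]
\item If $\rho_k:=(f(\x)-f(\z^k))/\delta_k\ge\gamma$, set $\x^{j+1}=\z^k$ ({\em serious step}) and go to step 8.
\item Otherwise ({\em null step}) take a cutting plane $m_k$ at $\z^k$ and a working model $\phi_{k+1}\ge m_k$.
\item Let $\widetilde\rho_k:=(f(\x)-\phi(\z^k,\x))/\delta_k$. Set $R_{k+1}=R_k$ if $\widetilde\rho_k<\widetilde\gamma$, and $R_{k+1}=R_k/2$ if not. Increase $k$ and return to step 4.
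\item Set $R_{j+1}^\sharp=R_k$ if $\rho_k<\Gamma$, and $R_{j+1}^\sharp=2R_k$ if not. Increase $j$ and return to step 2.
\end{enumerate}
\end{minipage}}
\end{center}

This is the trust-region algorithm of \cite{ANR18}, except that we do not require working models to be polyhedral or to contain an {\em exactness plane}, that is, a cutting plane at $\x$. In \cite{ANR18} step 7 is written with $\phi_{k+1}(\z^k,\x)$, which equals $\phi(\z^k,\x)$ because $m_k\le\phi_{k+1}\le\phi$. The choice $\z^k=\y^k$ is always admissible, since $\Phi_k(\y^k,\x)\le\Phi_k(\x,\x)\le f(\x)$.

\begin{definition}
The optimality condition of the tangent program provides $g_k^*\in\partial_1\phi_k(\y^k,\x)$ with
\begin{equation}
\label{opt}
\big(g_k^*+Q(\y^k-\x)\big)^\top(\y-\y^k)\ge0\qquad\text{for all }\y\in B(\x,R_k).
\end{equation}
The {\em aggregate plane} is $m_k^*(\cdot,\x)=\phi_k(\y^k,\x)+g_k^{*\top}(\cdot-\y^k)$.
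\end{definition}

We consider two rules for running an inner loop.
\begin{itemize}
\item[(A)] {\em Aggregation.} One has $Q\succ0$ and $\phi_{k+1}\ge\max\{m_k,m_k^*\}$ after every null step. Moreover, $\z^k=\y^k$ at every null step with $R_{k+1}=R_k$.
\item[(B)] {\em Keeping all cuts.} One has $\phi_l\ge m_k$ whenever $k<l$.
\end{itemize}

\begin{remark}
The last condition in (A) expresses the fall-back provision of \cite[Lemma 4]{ANR18}. A trial step other than $\y^k$ which is rejected with $\widetilde\rho_k<\widetilde\gamma$ is discarded, and the algorithm resumes at step 5 with $\y^k$ in its place. We write $\z^k$ for the point finally used. Thus (A) covers the aggregation scheme of \cite{ANR18} with any bound $N\ge3$ on the number of planes.
\end{remark}

\subsection{Convergence}
\label{convergence}
We begin with the local estimate, which holds however the working models are chosen.

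\begin{lemma}
\label{local}
Suppose $\x^*$ is not critical. Then there exist $c,r>0$ such that, throughout every inner loop with $\x^j\in B(\x^*,r)$,
\begin{equation}
\label{key}
\delta_k\ge c\min\{R_k,r\}\qquad\text{and}\qquad R_k\ge\min\{R_j^\sharp,r/2\}.
\end{equation}
\end{lemma}

\begin{proof}
By $(M_1)$, $\x^*$ does not minimize $\phi(\cdot,\x^*)$. So there are $\h$ and $a>0$ with $\phi(\x^*+t\h,\x^*)\le f(\x^*)-ta$ for $t=1$, and by convexity for all $t\in[0,1]$. Fix $\w=\x^*+t\h$ with $t\in(0,1]$ so small that $\|t\h\|\le\frac12$ and $\frac q2|t\h|^2<ta$. The function
\[
\x\mapsto\phi(\w,\x)+\tfrac q2|\w-\x|^2-f(\x)
\]
is negative at $\x^*$, and upper semi-continuous by $(M_3)$. Hence it is at most $-\eta$ on $B(\x^*,r)$ for some $\eta>0$ and $0<r\le\frac12$. Put $c=\theta\eta$ and $\epsilon=(\widetilde\gamma-\gamma)c/M$. After decreasing $r$ we also have
\begin{equation}
\label{strict}
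f(\z)-\phi(\z,\x)\le\epsilon\|\z-\x\|\qquad\text{for }\x\in B(\x^*,r),\ \z\in B(\x,Mr),
\end{equation}
since pairs violating this for $r\to0$ would contradict $(\widehat M_2)$.

Let $\x=\x^j\in B(\x^*,r)$. Then $\Phi_k(\w,\x)\le f(\x)-\eta$, $\Phi_k(\x,\x)\le f(\x)$ and $\|\w-\x\|\le1$. For $\tau=\min\{R_k,r\}$ the point $\x+\tau(\w-\x)$ lies in $B(\x,R_k)$, so convexity gives $\Phi_k(\y^k,\x)\le f(\x)-\tau\eta$. By step 4, $\delta_k\ge c\tau$, which is the first estimate.

At a null step with $R_k\le r$, this estimate and (\ref{strict}) yield
\begin{equation}
\label{ratios}
\widetilde\rho_k=\rho_k+\frac{f(\z^k)-\phi(\z^k,\x)}{\delta_k}<\gamma+\frac{\epsilon MR_k}{cR_k}=\widetilde\gamma.
\end{equation}
So only radii larger than $r$ are halved, which gives the second estimate.
\end{proof}

Taking $\x^*=\x^j$ shows that $\delta_k>0$ in every inner loop. The test quotients are therefore well defined, and serious steps decrease $f$.

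\begin{lemma}
\label{inner}
An inner loop at a non-critical point $\x$ which follows rule {\rm (A)} or rule {\rm (B)} ends with a serious step.
\end{lemma}

\begin{proof}
Suppose all steps are null. By Lemma \ref{local} with $\x^*=\x$, the radius is halved only finitely often. We consider only counters beyond the last halving, so that $R_k=R$ and $\widetilde\rho_k<\widetilde\gamma$. Put $v_k=\Phi_k(\z^k,\x)\le f(\x)$. Then
\[
m_k(\z^k,\x)-v_k=(1-\widetilde\rho_k)\delta_k\ge\beta:=(1-\widetilde\gamma)\,c\min\{R,r\}>0.
\]
The $\z^k$ lie in $B(\x,MR)$, where the finite convex function $\phi(\cdot,\x)$ has bounded subgradients, say $|g_k|\le L$. Consequently
\begin{equation}
\label{separate}
v_l\ge m_k(\z^l,\x)\ge v_k+\beta-L|\z^l-\z^k|\qquad\text{whenever }\phi_l\ge m_k.
\end{equation}

Under (A) we have $\z^k=\y^k$ and $v_{k+1}\ge m_k^*(\y^{k+1},\x)+\frac12|\y^{k+1}-\x|_Q^2$. Expanding the right-hand side about $\y^k$ and using (\ref{opt}) gives
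\begin{equation}
\label{growth}
v_{k+1}\ge v_k+\tfrac12|\z^{k+1}-\z^k|_Q^2 .
\end{equation}
As $v_k\le f(\x)$ and $Q\succ0$, both $v_{k+1}-v_k$ and $\z^{k+1}-\z^k$ tend to $0$. This contradicts (\ref{separate}) with $l=k+1$.

Under (B), (\ref{separate}) holds for all $k<l$. With $k$ fixed it bounds $v_l$ from below, so $(\z^l,v_l)$ has a convergent subsequence. Two sufficiently late terms of this subsequence contradict (\ref{separate}).
\end{proof}

\begin{theorem}
\label{main}
Let Algorithm 1 be run with a strict model $\phi$ of the locally Lipschitz function $f$.
\begin{itemize}
\item[\rm (i)] If each inner loop follows {\rm (A)} or {\rm (B)}, the algorithm either stops at a critical point or generates infinitely many serious iterates.
\item[\rm (ii)] For any choice of working models, every accumulation point of an infinite sequence of serious iterates $\x^j$ is critical. Such points exist if $\{\x:f(\x)\le f(\x^1)\}$ is bounded.
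\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{inner}, and the last assertion of (ii) holds because $f(\x^j)$ decreases. Suppose $\x^*$ is a non-critical accumulation point. Then $f(\x^j)\to f(\x^*)$ by monotonicity. Take $c,r$ from Lemma \ref{local}, and let $\bar R_j$ be the radius at which $\x^{j+1}$ is accepted. Whenever $\x^j\in B(\x^*,r)$, steps 5 and 8 and (\ref{key}) give
\begin{gather}
f(\x^j)-f(\x^{j+1})\ge\gamma c\min\{\bar R_j,r\},\label{descent}\\
R_{j+1}^\sharp\ge\bar R_j\ge\min\{R_j^\sharp,r/2\}.\label{radius}
\end{gather}
Define
\[
d_j=\min\{\|\x^j-\x^*\|,r\},\qquad V_j=f(\x^j)+\frac{\gamma c}{M}\,d_j .
\]
Then $V_{j+1}\le V_j$ for every $j$. For $\x^j\notin B(\x^*,r)$ this follows from $d_{j+1}\le r=d_j$. For $\x^j\in B(\x^*,r)$ it follows from (\ref{descent}) and
\[
d_{j+1}-d_j\le\min\{\|\x^{j+1}-\x^j\|,r\}\le M\min\{\bar R_j,r\}.
\]
A subsequence of $V_j$ tends to $f(\x^*)$, hence so does the whole sequence, and therefore $d_j\to0$. Thus (\ref{descent}) and (\ref{radius}) hold for all $j$ from some index $J$ on. By induction, (\ref{radius}) gives $\bar R_j\ge\min\{R_J^\sharp,r/2\}$ for $j\ge J$. Now (\ref{descent}) forces $f(\x^j)\to-\infty$, a contradiction.
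\end{proof}

\section{Complements}
\label{complements}

\subsection{Role of the hypotheses}

\begin{remark}
No exactness plane was used. Under (A), the two planes $m_k$ and $m_k^*$ therefore suffice, as they do for the convex proximal bundle method \cite{CL}. Nor did we use a lower bound on the eigenvalues of $Q_j$ that is uniform in $j$.
\end{remark}

\begin{remark}
The proof also covers minimization over a closed convex set $C$, the setting of \cite[Theorem 1]{ANR16}. There $\x^1,\y^k,\z^k$ and the points $\y$ in (\ref{opt}) are restricted to $C$, and criticality means $0\in\partial f(\x)+N_C(\x)$. A non-critical $\x^*\in C$ does not minimize $\phi(\cdot,\x^*)$ over $C$, so in Lemma \ref{local} we can take $\x^*+\h\in C$. Then $\w$ and $\x+\tau(\w-\x)$ lie in $C$, and nothing else changes.
\end{remark}

\begin{remark}
Neither $Q\succ0$ nor the fall-back can be deleted from (A). The first fact is due to Noll \cite{noll19}, and the following example shows both. On $\mathbb R^2$ with the maximum norm, take $q=1$, $0<s\le1$ and
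\[
f(\xi)=\max\{|\xi_1|/s,\,|1-\xi_2|\},\qquad \phi(\cdot,\x)=f,\qquad \phi^\pm(\xi)=\max\{1-\xi_2,\,\pm\xi_1/s\}.
\]
Consider the inner loop at the non-critical point $\x=0$, with radius $1$ and working model $\phi^\pm$. Suppose the trial step is $\z=(\mp s,1)$ and the aggregate plane is the exactness plane $1-\xi_2$. Since $f(\z)=f(\x)$, we have $\rho_k=\widetilde\rho_k=0$, so the step is null and the radius is unchanged. The new cut is $\mp\xi_1/s$, aggregation produces $\phi^\mp$, and the loop cycles. This situation is admissible in both of the following cases.
\begin{itemize}
\item $Q=0$ and $s=1$. Then $\z$ itself solves the tangent program, and $1-\xi_2$ is the only plane active there.
\item $Q=I$ and $s=\sqrt{1-\theta}$, without fall-back. Then $\y^k=(0,1)$, $g_k^*=(0,-1)$ and $f(\x)-\Phi_k(\y^k,\x)=1/2$, while $\|\z\|=1$ and $\delta_k=\theta/2$.
\end{itemize}
A variant mentioned in \cite{ANR18} limits the number of planes by Carath\'eodory's theorem. If one retains planes of which $m_k^*$ is a convex combination, then $\phi_{k+1}\ge m_k^*$, so Lemma \ref{inner} applies under the other conditions of (A). The example shows that without those conditions, retaining such planes does not by itself make the inner loop finite.
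\end{remark}

\subsection{Performance certificate}
The other theorem of \cite{ANR18} concerns frequency grids and is independent of the optimization method. Its key estimate is the elementary bound of Lipschitz optimization \cite{shubert}. Suppose the closed-loop gain $\psi(\omega)$ has Lipschitz constant $\Lambda$ on a bounded grid interval $[a,b]$. The grid rule with tolerance $\vartheta$ requires
\[
\psi(a)+\psi(b)+\Lambda(b-a)<2\max\{\psi(a),\psi(b)\}+2\vartheta .
\]
Adding $\psi(\omega)\le\psi(a)+\Lambda(\omega-a)$ and $\psi(\omega)\le\psi(b)+\Lambda(b-\omega)$ gives the certificate $\psi(\omega)<\max\{\psi(a),\psi(b)\}+\vartheta$ on $[a,b]$.

\section{Conclusion}
For a locally Lipschitz function with a strict model, convergence of the bundle trust-region method rests on the two bounds (\ref{key}), obtained by comparing the tangent program with one fixed point. They imply criticality of all accumulation points of the serious iterates, however the planes are managed. The management of planes matters only for finiteness of the inner loop, where it is enough to keep all cuts, or to aggregate with a positive definite quadratic term and the fall-back.

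\end{document}
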